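# The value of social learning in large timing games

Claude

*Autonomous unpublished manuscript*

## Introduction

A firm in a new market learns about demand from its own sales and from the departures of its competitors. When competitors are many, their pooled sales would settle the matter almost at once. But sales are private, and each firm would prefer that someone else leave first. How much is the crowd then worth to each of its members?

Rosenberg, Solan and Vieille (2004, 2007), RSV for short, provide the basic model. Players operate risky machines of a common type, High or Low. Each sees her own payoffs and everybody's irreversible exit decisions. RSV (2004) show that in a large game a positive fraction of the players leaves after the first payoff, which reveals the type to the others. Their argument requires that bad news can be arbitrarily strong and that waiting for one stage is costly. When players react quickly, hardly anyone is willing to leave just before the type is revealed. Private beliefs then spread out over time, and the meaning of an exit depends on their whole distribution among the survivors.

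We solve the game in the limit of many players and frequent decisions, for general signal processes with independent increments. The solution depends on the signals only through one function: the lowest likelihood ratio $m(t)$ of High to Low that a single player can reach by date $t$.

**The equilibrium payoff converges to the value of a lone player who receives conclusive good news, and who in the High state is still without news at date $t$ with probability $m(t)$.**

We also find the limit outcome. In the High state, almost nobody leaves. In the Low state, almost everybody leaves at the same random date, whose law is explicit. These results hold for every sequence of symmetric equilibria, provided good news can be arbitrarily strong by the time exits begin. The number of players and the frequency of decisions may grow at any relative speed. When bad news is bounded, no proviso is needed for the *best* symmetric equilibrium payoff to converge to this value. Finally, whatever the number of players and the network through which exits are observed, no equilibrium gives every player more.

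To illustrate, let successes arrive at Poisson rate $\mu_H$ or $\mu_L$, with $\mu_H>\mu_L>0$. This is the bandit of Keller and Rady (2010), here with private payoffs and irreversible exit. Each member of a large crowd earns what she would earn alone if the rates were $\mu_H-\mu_L$ and $0$. The crowd is worth exactly the removal of her false positives.

The closest work is Murto and Välimäki (2011). They characterize the symmetric equilibrium of an exit game with conclusive good news, and show that in large games information aggregates late, in random exit waves. Rosenberg, Salomon and Vieille (2013) study two players with conclusive news. In such models, all players who contemplate leaving hold the same private information. Murto and Välimäki also allow for idiosyncratic types, so their model is not a special case of ours.

In Chamley and Gale (1994), Chamley (2004) and Murto and Välimäki (2013), private information is received only once. We owe to these papers the idea that the most extreme type sets the pace of learning. Hann-Caruthers, Pan and Tamuz (2024) note, for a single binary signal, that the indifference of first movers limits payoffs in symmetric equilibria on networks. Our upper bound rests on the same observation. Salomon (2010) studies large RSV games with a fixed period. To our knowledge, neither the limit payoff nor the limit outcome was known when inconclusive signals keep arriving, even in the Poisson case.

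The role of bounded beliefs in social learning goes back to Smith and Sørensen (2000). Harel, Mossel, Strack and Tamuz (2021) and Huang, Strack and Tamuz (2024) bound the speed of learning in large groups whose actions are reversible.

Section 1 contains the model, Section 2 the results, and Section 3 three examples. Section 4 studies beliefs. The proofs occupy Sections 5 to 7, and two technical points are left to the appendix.

## 1 The model

### 1.1 Rules and assumptions

The state $\Theta$ is $H$ with probability $p_0\in(0,1)$, and $L$ otherwise. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\Theta=\theta$. There are $N$ players. Player $i$ privately observes a right-continuous process $(X^i_t)_{t\ge0}$ with values in $\mathbf R^d$. Given $\Theta$, these $N$ processes are independent and have the same law.

At each *decision date* $0,\Delta,2\Delta,\dots$, the active players simultaneously choose whether to stay or to drop out for good. These choices are public. An active player has expected flow payoff $\bar X_H>0$ in state $H$ and $\bar X_L<0$ in state $L$. Whatever she sees of her realized payoffs is part of $X^i$. A player who has left earns zero, and the discount rate is $r>0$.

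Set $A=p_0\bar X_H/r$ and $B=(1-p_0)|\bar X_L|/r$. If player $i$ drops out at date $\tau^i\in[0,\infty]$, her payoff is
$$\gamma^i=A\,\mathbf E_H[1-e^{-r\tau^i}]-B\,\mathbf E_L[1-e^{-r\tau^i}].\tag{1}$$
We call this game $\Gamma(N,\Delta)$. Two assumptions are in force throughout.

- **A1.** Under each $\mathbf P_\theta$ and for each $s$, the process $(X^i_t-X^i_s)_{t\ge s}$ is independent of $(X^i_t)_{t\le s}$.
- **A2.** For each $s$, the laws of $(X^i_t)_{t\le s}$ under $\mathbf P_H$ and $\mathbf P_L$ are mutually absolutely continuous.

Increments need not be stationary or have densities, and $X_0^i$ may be informative.

Each player also has an independent randomizing device. Let $\mathcal F^i_t$ be generated by this device and by $(X^i_s)_{s\le t}$. The *private likelihood ratio* $Z^i_t$ is the density of $\mathbf P_H$ with respect to $\mathbf P_L$ on $\mathcal F^i_t$. By **A1**, $Z^i_t/Z^i_s$ is the likelihood ratio of the increments between $s$ and $t$. The *frontier* is
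$$m(t):=\operatorname{ess\,inf}Z^i_t .$$
Since $Z^i$ is a $\mathbf P_L$-martingale with mean one, $m$ is non-increasing with values in $[0,1]$.

### 1.2 A one-player benchmark

Imagine a lone player who never receives news in state $L$. In state $H$ she receives a proof of the state, which has not yet arrived at date $t$ with probability $m(t)$. If she leaves at $t$ unless the proof has arrived, she earns
$$V(t):=A\big(1-e^{-rt}m(t)\big)-B\big(1-e^{-rt}\big),\qquad V(\infty):=A-B.$$
Her value is
$$V^*:=\sup_{t\in[0,\infty]}V(t).$$

For $u\in[0,1]$, put
$$f_u(t):=e^{-rt}\big(uB-Am(t)\big),\qquad f_u(\infty):=0,\qquad F(u):=\sup_{t\in[0,\infty]} f_u(t).$$
Then $F$ is convex and Lipschitz, $F(0)=0$, and $V^*=A-B+F(1)$. Where $F$ is differentiable, define $t^*(u)\in[0,\infty]$ by $Be^{-rt^*(u)}=F'(u)$.

If $f_u(t_n)\to F(u)$, every limit point of $Be^{-rt_n}$ is a subgradient of $F$ at $u$, so $t_n\to t^*(u)$. Thus $t^*(u)$ is the lone player's best exit date when her losses are scaled by $u$. It is non-increasing in $u$. We define
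$$\rho:=t^*(U),\qquad U\text{ uniform on }[0,1].$$

### 1.3 Histories and strategies

A *history* $h$ has a decision date $t(h)$, and records who dropped out before $t(h)$ and when. We write $g\preceq h$ if $g$ is an initial segment of $h$, and $g\prec h$ if moreover $g\ne h$. A strategy of player $i$ specifies, for each $h$ at which she is active, an event in $\mathcal F^i_{t(h)}$ on which she drops out.

Equilibrium means Nash equilibrium. A profile is *symmetric* if it is invariant under permutations of the players.

## 2 Main results

### 2.1 General results

The first two results hold for every $N$ and $\Delta$.

**Theorem 2.1 (existence)** *The set of symmetric equilibria of $\Gamma(N,\Delta)$ is non-empty.*

**Theorem 2.2 (upper bound)** *In every equilibrium, $\min_i\gamma^i\le V^*$. This remains true if, at each date, each player observes only some given function of the history.*

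The second sentence covers observation networks, reporting lags and aggregate statistics.

### 2.2 Large games

Fix any sequence $\Delta_N\to0$, and an equilibrium of $\Gamma(N,\Delta_N)$ for each $N$. Limits are taken as $N\to\infty$. We use the following condition.

- **A3.** There is $t_0\ge0$ such that $Z^i_{t_0}$ is unbounded above and, for large $N$, no player drops out before $t_0$.

The second half of **A3** is empty when $t_0=0$. It holds in every equilibrium if $Am(t)>B$ for all $t<t_0$. For stationary signals with $0<m(1)<1$, all of **A3** is automatic whenever a player on her own can secure a positive payoff (Section 3.1).

Let $Y_T$ be the likelihood ratio of $H$ to $L$ of the history at the last decision date not exceeding $T$.

**Theorem 2.3 (large games)** *Under **A3**, the following hold.*

**P1** *For every $T$, $\frac1N\sum_i\mathbf P_H(\tau^i\le T)\to0$.*

**P2** $\liminf\frac1N\sum_i\gamma^i\ge V^*$.

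*If the equilibria are symmetric, then in addition:*

**P3** $\gamma^1\to V^*$.

**P4** *Under $\mathbf P_L$, $(\tau^1,\tau^2)$ converges in law to $(\rho,\rho)$ in $[0,\infty]^2$.*

**P5** *If $T$ is not an atom of $\rho$, then $1/Y_T\to\Pr(\rho>T)$ in $\mathbf P_H$-probability.*

RSV (2004, Remark 5.8) ask whether there is a unique equilibrium in which the players enter. Under **A3**, any multiplicity of symmetric equilibria disappears from the limit outcome.

Unbounded good news rules out stampedes, in which everybody leaves because nobody will remain to be watched. When bad news is bounded, equilibria that attain $V^*$ exist without this assumption.

**Theorem 2.4 (best equilibrium)** *Assume $m(t)>0$ for all $t$. For every prior and every sequence $\Delta_N\to0$, there are symmetric equilibria of $\Gamma(N,\Delta_N)$ whose payoffs converge to $V^*$. If $V^*>\max\{0,A-B\}$, they can be chosen to satisfy **P1**–**P5**.*

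With Theorem 2.2, this shows that publishing all exits asymptotically achieves the highest equilibrium payoff that any of the observation structures above can give to the worst-off player.

### 2.3 Discussion

Here is the intuition behind the proofs. Exits are informative, so only a negligible fraction of the players can leave before the public is nearly sure that $\Theta=L$. Hence almost all players leave together, and only in state $L$.

In particular, the players whose private likelihood ratio at date $t$ is close to $m(t)$ wait for the crowd. Their gain from waiting is at most $Ae^{-rt}m(t)$. The loss they bear in state $L$ after date $t$ cannot be larger. Since everybody leaves together, everybody bears this same loss. The average payoff is therefore at least $V(t)$, for every $t$.

Conversely, some player must be the first who is willing to leave. Her continuation value at the frontier is zero, which caps her payoff at $V(t)$ for one particular $t$. The two bounds meet, and the distribution of private beliefs never has to be computed.

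## 3 Examples

### 3.1 Stationary signals

Let $X^i$ be a Lévy process under both states, with $X_0^i=0$. Then $m(s+t)=m(s)m(t)$. Suppose $0<m(1)<1$, so that $m(t)=e^{-at}$ with $0<a<\infty$. For Poisson successes, $Z^i_t=(\mu_H/\mu_L)^{X^i_t}e^{-(\mu_H-\mu_L)t}$ and $a=\mu_H-\mu_L$.

For every $t>0$, $Z^i_t$ is unbounded above. Otherwise the support of $\ln Z^i_t$ would have finite diameter $\ell$. Each of its $n$ i.i.d. increments would have support of diameter $\ell/n$. Its variance would be at most $\ell^2/n$ for every $n$, forcing $Z^i_t=1$.

Suppose that a player on her own, free to stop at any time, has a stopping rule with positive payoff. This is the analogue of RSV's condition $p_0>\pi^*$. If $t_0$ and $\Delta$ are small, the payoff remains positive when $A$ is replaced by $Ae^{-at_0}$ and the rule is rounded up to decision dates. A player can start this rule afresh at any date. By induction over decision dates, nobody drops out before $t_0$. Hence **A3** holds for every sequence of equilibria.

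By Theorem 2.2 with $N=1$ we have $V^*>0$, which implies $A(a+r)>Br$. A direct computation gives
$$V^*=A-B+\frac{aB}{a+r}\Big(\frac{Br}{A(a+r)}\Big)^{r/a},\qquad \rho=\frac1a\ln\frac{A(a+r)}{Br}+\frac1a\ln\frac1U .$$
In state $L$, the market survives for a deterministic period and then collapses at the constant hazard rate $a$.

### 3.2 One payoff per unit of time

As in RSV, let i.i.d. payoffs be observed at dates $1,2,\dots$, and put $\delta=e^{-r}$. Let $\mu<1$ be the essential infimum of the likelihood ratio of one payoff, so that $m(t)=\mu^{\lfloor t\rfloor}$. Comparing $f_u(n)$ with $f_u(n+1)$ shows that $\rho$ is integer-valued, with
$$\Pr(\rho>n)=\min\Big\{1,\ \frac{A(1-\delta\mu)}{B(1-\delta)}\,\mu^n\Big\}.$$
If $A>B$ and the likelihood ratio is unbounded above, **A3** holds with $t_0=1$. RSV (2004) assume $\mu=0$. Then $\rho=1$, and the state is revealed just after the first payoff. For $\mu>0$, the delay has a geometric tail. Bernoulli payoffs are covered by Theorem 2.4.

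### 3.3 A pioneer

Symmetry cannot be dropped from **P3**. Let each player receive a single signal $X^i_0$, which is Poisson with mean $2$ in state $H$ and mean $1$ in state $L$. Then $Z^i_t=2^{X^i_0}/e$. With $B=0.4A$, we get $V^*=A(1-e^{-1})\approx0.632A$.

Consider the following profile. At date $0$, player 1 drops out if and only if $X^1_0=0$, and the others stay. If she stays, nobody ever drops out. If she leaves, the others play a symmetric equilibrium of the remaining game, in which $A$ is replaced by $A/e$.

Player 1 learns nothing by staying, so her rule is optimal. If she stays, every other player has a posterior likelihood ratio of at least $(1+e^{-1})e^{-1}>0.4$, and strictly prefers to stay forever. For small $\Delta$, this prospect makes waiting at date $0$ optimal. The profile is therefore an equilibrium.

Player 1 earns about $0.612A$. By **P3**, the payoff of the others tends to $A(1-e^{-3})-B(1-e^{-1})\approx0.697A$.

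## 4 Beliefs

### 4.1 Private and public likelihood ratios

Fix a profile. Let $C^i_h\in\mathcal F^i_{t(h)}$ be the event that player $i$, faced with the behavior of the others recorded in $h$, takes the decisions recorded for her. We identify $h$ with the event $\bigcap_iC^i_h$. With $p^i_\theta(h):=\mathbf P_\theta(C^i_h)$, we have $\mathbf P_\theta(h)=\prod_ip^i_\theta(h)$. The history is *on path* if this is positive, a property that does not depend on $\theta$.

For $h$ on path, with date $t$, put
$$\zeta^i(h):=\frac{p^i_H(h)}{p^i_L(h)}=\mathbf E_L[Z^i_t\mid C^i_h],\qquad Y(h):=\prod_i\zeta^i(h),\qquad Y^{-i}(h):=\frac{Y(h)}{\zeta^i(h)}.$$
The *posterior likelihood ratio* of an active player $i$ is $q^i:=Z^i_tY^{-i}(h)$. It satisfies
$$\mathbf P_H(E\cap h)=\mathbf E_L[1_{E\cap h}\,q^i]\qquad\text{for }E\in\mathcal F^i_t.\tag{2}$$

Let $D^i_h\subset C^i_h$ be the event that she drops out at $h$. Her exit probabilities are
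$$\alpha^i(h):=\mathbf P_L(D^i_h\mid C^i_h),\qquad \beta^i(h):=\mathbf P_H(D^i_h\mid C^i_h).$$
Given $h$ and the state, the decisions at $h$ are independent. For an active player, $p^i_L(h)=\prod_{g\prec h}(1-\alpha^i(g))$ and $\zeta^i(h)\le1/p^i_L(h)$. Hence
$$1-p^i_L(h)\le\sum_{g\prec h}\alpha^i(g),\qquad Y^{-i}(h)\ge p^i_L(h)\,Y(h).\tag{3}$$

The inverse of a likelihood ratio process is a $\mathbf P_H$-martingale with mean one. By the maximal inequality, such a process falls to $\varepsilon$ or below at some decision date with $\mathbf P_H$-probability at most $\varepsilon$. This applies to $Y$, to $Z^i$ and to $(Z^i_t/Z^i_s)_{t\ge s}$. For the last two, the $\mathbf P_L$-probability that this happens by date $T$ is thus at most
$$\omega_T(\varepsilon):=\sup\{\mathbf P_L(E):E\in\mathcal F^i_T,\ \mathbf P_H(E)\le\varepsilon\}.$$
This number depends neither on $N$ nor on $\Delta$. By **A2**, it tends to $0$ with $\varepsilon$.

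The next lemma is a standard bound on Hellinger affinity.

**Lemma 4.1** *Let $Q_L$ and $Q_H$ be the laws of finitely many independent Bernoulli variables, with parameters $\alpha_j$ and $\beta_j$ respectively. Suppose that $\beta_j\le(1-c)\alpha_j$ for $j\in S$, where $c\in(0,1)$, and let $\lambda=\sum_{j\in S}\alpha_j$. Then*
$$\sum_x\sqrt{Q_L(x)Q_H(x)}\le e^{-c^2\lambda/8}.$$
*Some test between $Q_L$ and $Q_H$ has both error probabilities at most $e^{-c^2\lambda/8}$.*

**Proof.** The sum is the product over $j$ of
$$\sqrt{\alpha_j\beta_j}+\sqrt{(1-\alpha_j)(1-\beta_j)}\le1-\tfrac12\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2.$$
For $j\in S$ this is at most $1-c^2\alpha_j/8$. The two errors of the maximum likelihood test add up to $\sum_x\min\{Q_L(x),Q_H(x)\}$, which does not exceed the sum in the statement. ■

### 4.2 Cut-offs

Let $h$ be on path, with date $t$, and let $i$ be active. A *plan* at $h$ stays at $h$, and then chooses an exit date $\tau$ using only the increments of $X^i$ after $t$ and the decisions of the others from $t$ on. Write $G_\theta=\mathbf E_\theta[e^{-rt}-e^{-r\tau}\mid h]$, and set
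$$w^i_h(q):=\sup_{\text{plans}}\,(AqG_H-BG_L),\qquad v^i_h:=\max\{0,w^i_h\}.$$
Since $e^{-rt}(1-e^{-r\Delta})\le G_H\le e^{-rt}$, the function $w^i_h$ is strictly increasing, and both functions are $Ae^{-rt}$-Lipschitz. Staying forever shows that $w^i_h(q)\ge e^{-rt}(Aq-B)$.

The following lemma is the cut-off theorem of RSV in the form we need.

**Lemma 4.2** *In equilibrium, almost surely on $h$, player $i$ drops out if $w^i_h(q^i)<0$ and stays if $w^i_h(q^i)>0$. Moreover,*
$$A\,\mathbf E_H[1_h(e^{-rt}-e^{-r\tau^i})]-B\,\mathbf E_L[1_h(e^{-rt}-e^{-r\tau^i})]=\mathbf E_L[1_h\,v^i_h(q^i)].\tag{4}$$

**Proof.** Given $h$ and the state, all the new observations she makes while staying are independent of $\mathcal F^i_t$, by **A1**. For each realization of her past signals and device, any continuation that stays at $h$ is a plan. By (2), using a plan on $E\cap h$, where $E\in\mathcal F^i_t$, adds $\mathbf E_L[1_{E\cap h}(Aq^iG_H-BG_L)]$ to the payoff from dropping out. So the left side of (4) is at most the right side.

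By the Lipschitz property, countably many plans suffice to approximate $w^i_h$ uniformly. She can thus approach the right side by changing her strategy from $h$ on. In equilibrium she must attain it, which forces the stated decisions. ■

Two consequences will be used repeatedly. First, a player drops out only if $q^i\le B/A$. Second, within $C^i_h$, the values of $Z^i_t$ on $D^i_h$ lie weakly below those off $D^i_h$. When $\alpha^i(h)>0$, this gives
$$\frac{\beta^i(h)}{\alpha^i(h)}=\frac{\mathbf E_L[Z^i_t\mid D^i_h]}{\zeta^i(h)}\le1.\tag{5}$$
Staying multiplies $\zeta^i$ by $(1-\beta^i)/(1-\alpha^i)\ge1$. Hence $\zeta^i\ge1$ for active players.

### 4.3 The most pessimistic player

The left side of the next inequality is the loss after $h$, relative to full information.

**Lemma 4.3** *In equilibrium, with $h$, $t$ and $i$ as above,*
$$A\,\mathbf E_H[1_he^{-r\tau^i}]+B\,\mathbf E_L[1_h(e^{-rt}-e^{-r\tau^i})]\ \ge\ p^i_L(h)\,\mathbf P_H(h)\,Ae^{-rt}m(t)-\mathbf P_L(h)\,v^i_h\big(m(t)Y^{-i}(h)\big).$$

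**Proof.** By (4), the left side equals $Ae^{-rt}\mathbf P_H(h)-\mathbf E_L[1_hv^i_h(q^i)]$. Let $\underline q=m(t)Y^{-i}(h)$, so that $\underline q\le q^i$. Then $v^i_h(q^i)\le v^i_h(\underline q)+Ae^{-rt}(q^i-\underline q)$. By (2), $\mathbf E_L[1_hq^i]=\mathbf P_H(h)$. By (3), $\mathbf P_L(h)\underline q\ge m(t)p^i_L(h)\mathbf P_H(h)$. ■

## 5 Proofs of Theorem 2.2 and of P1–P3

### 5.1 The upper bound

If nobody ever drops out, all players earn $V(\infty)$. Otherwise, let $t$ be the first date at which some player $i$ drops out with positive probability. At that date she has learned nothing from the others, so $q^i=Z^i_t$.

Under any of the observation structures in Theorem 2.2, her new observations while she stays are independent of $\mathcal F^i_t$, given the state. Lemma 4.2 therefore applies at date $t$. Her value function $v$ vanishes at some point not below $m(t)$, hence at $m(t)$. By (4) and the Lipschitz property,
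$$\gamma^i=(A-B)(1-e^{-rt})+\mathbf E_L[v(Z^i_t)]\le(A-B)(1-e^{-rt})+Ae^{-rt}(1-m(t))=V(t).\qquad■$$

### 5.2 Regular sequences

For use in Section 7, we allow an *opening date* $s_0\ge0$, before which dropping out is forbidden. The original game has $s_0=0$. Section 4 applies at all dates from $s_0$ on. At earlier dates $\alpha^i=\beta^i=0$, and (4) holds with $w$ in place of $v$, the supremum being over permitted plans.

Let integers $n_N$ be given, and fix $K>1$ and $T\ge0$. An on-path history $h$ is *open* if:

- $t(h)\le T$;
- it records at most $n_N$ departures;
- $Y(g)\ge1/K$ for all $g\preceq h$.

Player $i$ is *ordinary* at $h$ if she is active and $p^i_L(h)\ge1/2$. Both properties pass to initial segments. By (3), $Y^{-i}(h)\ge1/(2K)$ whenever $i$ is ordinary at an open history. Let $\lambda(h)$ be the sum of $\alpha^i(h)$ over the ordinary players.

**Definition 5.1** *A sequence of equilibria is* regular *if the $n_N$ can be chosen so that:*

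1. *either $n_N=N$ for all $N$, or $n_N\to\infty$ and $m$ is everywhere positive;*
2. *for all $K,T$ there is $c\in(0,1)$ such that, for large $N$, $\beta^i(h)\le(1-c)\alpha^i(h)$ whenever $i$ is ordinary at an open history $h$.*

**Lemma 5.2** *Under **A3**, the sequence is regular.*

**Proof.** Take $n_N=N$, and assume without loss that $T\ge t_0$. Put $M=2KB/A$, and choose $\varepsilon$ with $\omega_T(\varepsilon)\le1/2$. Let $O$ be the event that $Z^i_{t_0}>2M/\varepsilon$ and that $Z^i_s/Z^i_{t_0}>\varepsilon$ at all decision dates $s\in[t_0,T]$. By **A1**,
$$\mathbf P_L(O)\ge c_0:=\tfrac12\,\mathbf P_L(Z^i_{t_0}>2M/\varepsilon)>0 .$$

Let $i$ be ordinary at an open history $h$ of date $t$, with $\alpha^i(h)>0$. At any $g\preceq h$, she drops out only if $t(g)\ge t_0$ and $Z^i_{t(g)}\le M$. Hence $O\subset C^i_h\setminus D^i_h$ almost surely.

Let $\bar z=\mathbf E_L[Z^i_t\mid D^i_h]$, so that $\bar z\le M$. We have $Z^i_t\ge\bar z$ on $C^i_h\setminus D^i_h$, and $Z^i_t\ge\bar z+M$ on $O$. Therefore $\zeta^i(h)\ge\bar z+c_0M\ge(1+c_0)\bar z$. By (5), $\beta^i(h)\le\alpha^i(h)/(1+c_0)$. ■

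From here to the end of Section 6, we assume only that the sequence is regular.

### 5.3 Few players leave early

Only extreme pessimists are willing to take part in a large wave of exits.

**Lemma 5.3** *Given $K$, $T$ and $\varepsilon>0$, there is $\Lambda$ with the following property for large $N$. At any open history $h$ with $\lambda(h)>\Lambda$, an ordinary player $i$ drops out only if $Z^i_{t(h)}\le\varepsilon$. In particular, if $\varepsilon<m(T)$, then $\lambda(h)\le\Lambda$ at all open histories.*

**Proof.** Let $\eta=e^{-c^2(\Lambda-1)/8}$ and $t=t(h)$. Player $i$ can stay for one period and apply the test of Lemma 4.1 to the decisions of the others at $h$. She then leaves if the test selects $L$, and stays forever otherwise. This plan has $G_H\ge e^{-rt}(1-\eta)$ and $G_L\le e^{-rt}(r\Delta_N+\eta)$. So she drops out only if
$$Z^i_t\le2Kq^i\le\frac{2KB(r\Delta_N+\eta)}{A(1-\eta)}.$$
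The right side is at most $\varepsilon$ when $\Lambda$ and $N$ are large. ■

Let $\mathcal E^i$ be the event that player $i$ drops out at an open history. Let $\mathcal O$ be the event that more than $n_N$ players do so.

**Proposition 5.4** *For all $K,T$ and $\theta$, $\frac1N\sum_i\mathbf P_\theta(\mathcal E^i)\to0$ and $\mathbf P_\theta(\mathcal O)\to0$.*

**Proof.** Under $\mathbf P_L$, the process $\sqrt Y$ is a positive supermartingale starting at $1$. By Lemma 4.1, its expected decrease at an open history $h$ is at least $K^{-1/2}(1-e^{-c^2\lambda(h)/8})$. The total expected decrease is at most $1$. With $\varepsilon$ and $\Lambda$ as in Lemma 5.3, concavity gives
$$\sum_{h\text{ open},\ \lambda(h)\le\Lambda}\mathbf P_L(h)\lambda(h)\le C:=\frac{\sqrt K\,\Lambda}{1-e^{-c^2\Lambda/8}}.$$
Let $\mathcal E^i_0$ be the event that $i$ drops out at an open history at which she is ordinary. By Lemma 5.3,
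$$\sum_i\mathbf P_L(\mathcal E^i_0)\le C+N\omega_T(\varepsilon),\tag{6}$$
and the last term can be omitted if $\varepsilon<m(T)$.

Consider the sum of $\alpha^i(g)$ over the open histories $g$ along the play at which $i$ is ordinary. Its $\mathbf P_L$-expectation is $\mathbf P_L(\mathcal E^i_0)$. On $\mathcal E^i\setminus\mathcal E^i_0$ it exceeds $1/2$, by (3) applied at the first history at which she is not ordinary. Markov's inequality gives $\mathbf P_L(\mathcal E^i)\le3\mathbf P_L(\mathcal E^i_0)$.

Since exit requires $q^i\le B/A$, (2) gives $\mathbf P_H(\mathcal E^i)\le(B/A)\mathbf P_L(\mathcal E^i)$. The first claim now follows from (6), letting $N\to\infty$ and then $\varepsilon\to0$.

The second claim is trivial if $n_N=N$. Otherwise we can take $\varepsilon<m(T)$. Then $\sum_i\mathbf P_\theta(\mathcal E^i)$ is bounded while $n_N\to\infty$, and Markov's inequality applies. ■

### 5.4 The players leave together

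Put $\xi_N:=\frac1N\sum_ie^{-r\tau^i}$.

**Proposition 5.5** *One has $\mathbf E_H[\xi_N]\to0$ and $\frac1N\sum_i\mathbf E_L|e^{-r\tau^i}-\xi_N|\to0$.*

**Proof.** Let $\sigma$ be the first decision date at which $Y<1/K$. Then $\mathbf P_H(\sigma<\infty)\le1/K$. Outside $\mathcal O$, all histories along the play with date less than $\sigma$ and at most $T$ are open. By Proposition 5.4, in both states,
$$\frac1N\sum_i\mathbf E_\theta\big[(e^{-r\tau^i}-e^{-r\sigma})^+\big]\le e^{-rT}+o(1).\tag{7}$$
In particular, $\limsup\mathbf E_H[\xi_N]\le1/K+e^{-rT}$.

Player $i$ could drop out at $\min\{\tau^i,\sigma\}$. Since this is not profitable,
$$B\,\mathbf E_L\big[(e^{-r\sigma}-e^{-r\tau^i})^+\big]\le A\,\mathbf E_H\big[(e^{-r\sigma}-e^{-r\tau^i})^+\big]\le A/K .$$
With (7), this bounds the average of $\mathbf E_L|e^{-r\tau^i}-e^{-r\sigma}|$ by $e^{-rT}+A/(BK)+o(1)$. The same bound holds for $\mathbf E_L|\xi_N-e^{-r\sigma}|$. Both claims follow because $K$ and $T$ are arbitrary. ■

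The first claim implies **P1**.

### 5.5 The delay

Fix a finite $s\ge s_0$, and let $s_N$ be the first decision date not before $s$.

**Proposition 5.6** *Let $J_N$ be any event determined by the history at date $s_N$. Then*
$$B\,\mathbf E_L\big[1_{J_N}(e^{-rs}-\xi_N)^+\big]\le Ae^{-rs}m(s)\,\mathbf P_H(J_N)+o(1).$$

**Proof.** Fix $z>m(s)$. Let $I^i$ be the indicator of $\{Z^i_s\le z\}$, and let $b_\theta=\mathbf E_\theta[I^i]$. Then $b_L>0$ and $b_H\le zb_L$.

Player $i$ could drop out at $s_N$ whenever she is still active, $J_N$ occurs and $I^i=1$. Since this is not profitable,
$$B\,\mathbf E_L\big[1_{J_N}I^i(e^{-rs_N}-e^{-r\tau^i})^+\big]\le Ae^{-rs}\,\mathbf E_H[1_{J_N}I^i].$$
Average over $i$. By Proposition 5.5, we may replace $e^{-r\tau^i}$ by $\xi_N$ at a cost $o(1)$. By the law of large numbers, $\frac1N\sum_iI^i\to b_\theta$ in $L^1(\mathbf P_\theta)$. Thus
$$b_LB\,\mathbf E_L\big[1_{J_N}(e^{-rs}-\xi_N)^+\big]\le b_HAe^{-rs}\,\mathbf P_H(J_N)+o(1).$$
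Divide by $b_L$, let $N\to\infty$, and then let $z\downarrow m(s)$. ■

By (1), the average payoff is $A-B-A\mathbf E_H[\xi_N]+B\mathbf E_L[\xi_N]$. Taking for $J_N$ the sure event, we obtain
$$\liminf\frac1N\sum_i\gamma^i\ge\sup_{s\ge s_0}V(s).\tag{8}$$
With $s_0=0$, this is **P2**. Together with Theorem 2.2, it gives **P3**.

## 6 The date of the collapse

Here the equilibria are symmetric and $s_0=0$. We fix a player $i$. All players active at a history $h$ have the same $p_L(h)$ and the same $\alpha(h)$. By symmetry, the averages in Propositions 5.4 and 5.5 are equal to player $i$'s term.

### 6.1 The public belief does not overshoot

The public belief moves only when some type is willing to leave. She would rather wait if there were a fair chance that the next history made her continuation value substantially positive. This limits how optimistic the public can become.

**Lemma 6.1** *Let $F$ be differentiable at $u\in(0,1)$, and let $T<t^*(u)$. Then $\mathbf P_H(Y_T\le1/u)\to1$.*

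**Proof.** Every maximizing sequence of $f_u$ converges to $t^*(u)$. So there are a finite $s>T$ and $\kappa>0$ such that
$$f_u(s)\ge f_u(t)+\kappa\qquad\text{for all }t\le T.\tag{9}$$
In particular $m(T)>0$, for otherwise $f_u(T)\ge f_u(s)$. Fix $K$. By Lemma 5.3, there is $\Lambda$ such that $\lambda\le\Lambda$ at all open histories, for large $N$.

Write $h^+$ for the history $h$ followed by no departure. Let $\mathcal B$ be the set of open histories $h$ such that:

- player $i$ is active and $t(h)+\Delta_N\le T$;
- $Y(g)\le1/u$ for all $g\preceq h$;
- $h^+$ is on path and $Y(h^+)>1/u$.

Put $\eta=\min\{1/2,\kappa/(2A)\}$. Let $\mathcal B_1$ consist of those $h\in\mathcal B$ with $p_L(h^+)\ge1-\eta$, and let $\mathcal B_2=\mathcal B\setminus\mathcal B_1$.

**Step 1: the play rarely meets $\mathcal B_2$.** If it does, then by (3) the sum of $\alpha(g)$, over the open histories along the play at which $i$ is active, exceeds $\eta$. This has $\mathbf P_L$-probability at most $\mathbf P_L(\mathcal E^i)/\eta$, which tends to $0$. The event of meeting $\mathcal B_2$ is a disjoint union of histories with $Y\le1/u$. Its $\mathbf P_H$-probability therefore tends to $0$ as well.

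**Step 2: after $\mathcal B_1$, the frontier has almost no value.** Let $h\in\mathcal B_1$ have date $t$. All active players are ordinary at $h$, and $\alpha(h)\le1/2$. By (5),
$$\mathbf P_H(h^+\mid h)\ge\mathbf P_L(h^+\mid h)\ge e^{-2\Lambda}.\tag{10}$$
Since $Y(h^+)\ne Y(h)$, we have $\alpha(h)>0$. So $w^i_h(zY^{-i}(h))\le0$ for some $z\ge m(t)\ge m(t+\Delta_N)$.

Let $\pi_\theta$ be the probability in state $\theta$ that no other player drops out at $h$. Then $\pi_L\ge e^{-2\Lambda}$ and $Y^{-i}(h^+)=Y^{-i}(h)\pi_H/\pi_L$. Player $i$ can stay at $h$, follow any given plan $(G_H,G_L)$ if $h^+$ occurs, and leave at the next date otherwise. Hence
$$0\ge\pi_L\big(AzY^{-i}(h^+)G_H-BG_L\big)-Br\Delta_N .$$
Taking the supremum over plans,
$$v^i_{h^+}\big(m(t+\Delta_N)Y^{-i}(h^+)\big)\le Br\Delta_Ne^{2\Lambda}.\tag{11}$$

**Step 3: the play rarely meets $\mathcal B_1$.** The events $h^+$, $h\in\mathcal B_1$, are disjoint, since each marks the first passage of $Y$ above $1/u$. Let $J_N$ be their union, and let $\nu\le T$ be the date of $h^+$ on $J_N$. Summing Lemma 4.3 over these histories and using (11),
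$$A\mathbf E_H[1_{J_N}e^{-r\tau^i}]+B\mathbf E_L[1_{J_N}(e^{-r\nu}-e^{-r\tau^i})]\ge(1-\eta)\,\mathbf E_H[1_{J_N}Ae^{-r\nu}m(\nu)]-o(1).$$

The first term on the left is $o(1)$, by Proposition 5.5. For the second, write
$$e^{-r\nu}-e^{-r\tau^i}\le(e^{-r\nu}-e^{-rs})+(e^{-rs}-e^{-r\tau^i})^+ .$$
Since $\mathbf P_L(h^+)\le u\mathbf P_H(h^+)$, Propositions 5.5 and 5.6 bound this second term by
$$uB\,\mathbf E_H[1_{J_N}(e^{-r\nu}-e^{-rs})]+Ae^{-rs}m(s)\,\mathbf P_H(J_N)+o(1).$$
Rearranging gives
$$\mathbf E_H\big[1_{J_N}\big(f_u(s)-f_u(\nu)-\eta A\big)\big]\le o(1).$$
By (9), the inner bracket is at least $\kappa/2$, so $\mathbf P_H(J_N)\to0$. By (10), the play meets $\mathcal B_1$ with $\mathbf P_H$-probability at most $e^{2\Lambda}\mathbf P_H(J_N)$.

**Step 4: conclusion.** With $\mathbf P_H$-probability at least $1-1/K-o(1)$, all histories up to date $T$ are open, $\tau^i>T$, and the play avoids $\mathcal B$.

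Suppose that on this event $Y$ first exceeds $1/u$ at a successor of $h$, at a date not after $T$. Since $i$ stays at $h$, we have $\alpha(h)<1$, so $h^+$ is on path. By (5), $h^+$ has the highest value of $Y$ among the successors of $h$. Then $h\in\mathcal B$, a contradiction. Thus $\liminf\mathbf P_H(Y_T\le1/u)\ge1-1/K$, and $K$ is arbitrary. ■

### 6.2 Proof of P4 and P5

Let $T_N$ be the last decision date not exceeding $T$. The event $\{\tau^i\ge T_N\}$ is determined by the history at $T_N$, so
$$\mathbf P_L(\tau^i\ge T_N)=\mathbf E_H\big[1_{\{\tau^i\ge T_N\}}/Y_T\big].\tag{12}$$

Since $t^*$ is non-increasing, $t^*(u)>T$ for almost every $u<\Pr(\rho>T)$. By Lemma 6.1 and **P1**, the lower limit of (12) is at least $\Pr(\rho>T)$, for every $T$. Consequently, any subsequential limit in law $\rho'$ of $\tau^i$ under $\mathbf P_L$ stochastically dominates $\rho$.

On the other hand, **P3** and Proposition 5.5 give
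$$B\,\mathbf E[e^{-r\rho'}]=V^*-A+B=F(1)=\int_0^1F'(u)\,du=B\,\mathbf E[e^{-r\rho}].$$
As $t\mapsto e^{-rt}$ is strictly decreasing on $[0,\infty]$, $\rho'$ and $\rho$ have the same law. Proposition 5.5 also gives $\mathbf E_L|e^{-r\tau^1}-e^{-r\tau^2}|\to0$. This proves **P4**.

If $T$ is not an atom of $\rho$, then (12) converges to $\Pr(\rho>T)$. The integrand in (12) is non-negative. For each $\varepsilon>0$, it is at least $\Pr(\rho>T)-\varepsilon$ with probability tending to one. It must therefore converge to $\Pr(\rho>T)$ in probability. With **P1**, this proves **P5** and completes the proof of Theorem 2.3. ■

## 7 Bounded good news

We prove Theorem 2.4. We deter stampedes by artificial fines, and then show that no player ever faces a fine.

Every equilibrium payoff is at least $\max\{0,A-B\}$. If $V^*$ equals this number, Theorems 2.1 and 2.2 suffice. Otherwise, choose $\varepsilon\in(0,1)$ with $V^*>\max\{0,A-B\}+2\varepsilon A$. Then
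$$V(t)\le V^*-\varepsilon A\qquad\text{whenever }m(t)>1-\varepsilon.\tag{13}$$
So $s_0:=\inf\{t:m(t)\le1-\varepsilon\}$ is finite, and $\sup_{s\ge s_0}V(s)=V^*$.

The frontier is right-continuous (Appendix B), so $b:=\mathbf P_L(Z^i_{s_0}\le1-\varepsilon/2)$ is positive. Put $c=\varepsilon/4$ and $\eta=b\varepsilon/15$. By Markov's inequality, $Z^i_t/Z^i_{s_0}\le1+c$ with $\mathbf P_L$-probability at least $\varepsilon/5$. By **A1**,
$$\mathbf P_L(Z^i_t\le1-c)\ge3\eta\qquad\text{for all }t\ge s_0.\tag{14}$$

### 7.1 An auxiliary game

Take $s_0$ as the opening date. Fix $n$, and let $N\ge n+2$. Let $\mathcal H_n$ be the set of histories with date at most $n$ and at most $n$ departures. Fix a continuous $\psi:[0,1]\to[0,1]$, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,1]$.

For a symmetric profile and a player $i$ active at $h$, let $x(h):=1-\mathbf P_L(C^i_h\setminus D^i_h)$. This is the probability in state $L$ that her strategy leaves at $h$ or earlier along $h$. For each $h\in\mathcal H_n$, we subtract from her payoff the fine
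$$2B\,\psi(x(h))\,\mathbf P_L(i\text{ drops out at }h).$$
By Lemma A.1, there is a symmetric profile in which every player best-replies, taking as given the numbers $\psi(x(h))$ that the profile generates.

The proof of Lemma 4.2 still applies. Dropping out at $h\in\mathcal H_n$ is now worth $-2B\psi(x(h))$. Staying is worth a strictly increasing function of $q^i$, which is at least $e^{-rt}(Aq^i-B)$ because staying forever is never fined. Hence (5) holds, exit requires $q^i\le B/A$, and nobody leaves where $\psi(x(h))=1$.

**Lemma 7.1** *At every on-path $h\in\mathcal H_n$, $\beta(h)\le(1-c)\alpha(h)$. If $N$ is large enough given $n$, then also $x(h)\le\eta$.*

**Proof.** Note that $x$ can increase along a history only where $\alpha>0$. If $x(h)>2\eta$, then $\alpha(h)=0$. By induction, $x(h)\le2\eta$.

Suppose $\alpha(h)>0$, so that $t=t(h)\ge s_0$. By (14), with positive probability the player reaches $h$ and stays with $Z^i_t\le1-c$. Her cut-off is thus at most $1-c$. Since $\zeta^i\ge1$, (5) gives the first claim.

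For the second claim, it suffices to show that $\alpha(h)>0$ implies both $1-p_L(h)\le\eta/2$ and $\alpha(h)\le\eta/2$.

By the first claim and (3), each active player has
$$\zeta(h)\ge\prod_{g\prec h}(1+c\alpha(g))\ge1+c(1-p_L(h)).$$
Each departed player $j$ has $\zeta^j(h)\ge m(n)$. Therefore
$$q^i\ge m(n)^{n+1}\big(1+c(1-p_L(h))\big)^{N-1-n}.\tag{15}$$
If $1-p_L(h)>\eta/2$, this exceeds $B/A$ for large $N$, and nobody leaves.

Suppose next that $\alpha(h)>\eta/2$. Player $i$ can wait for one period and look at the fraction of the other active players who left at $h$. She leaves if it exceeds $(1-c/2)\alpha(h)$, and stays forever otherwise. By Chebyshev's inequality, both error probabilities are at most $4/((N-1-n)c^2\eta^2)$. For large $N$, she leaves only after more than $n$ departures, and so pays no fine. By (15), this plan is worth at least $e^{-rt}(Am(n)^{n+1}-o(1))$, uniformly in $h$. This is positive for large $N$, which contradicts $\alpha(h)>0$. ■

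### 7.2 Removing the fines and the opening date

For large $N$, the fines vanish at all on-path histories. A deviating player $i$ can be active only at histories $h$ with $\prod_{j\ne i}p^j_L(h)>0$. If such an $h$ lies in $\mathcal H_n$, some other player $j$ is active there. Then $p^i_L(h)=p^j_L(h)>0$ under the symmetric profile, so $h$ is on path. No deviation is ever fined, and the profile is an equilibrium of the game with opening date $s_0$ and no fines.

Now let $n=n_N$ tend to infinity slowly enough for this to hold. By Lemma 7.1, the resulting sequence is regular. By (8), $\liminf\gamma^i\ge V^*$.

It remains to check that nobody wishes to leave before $s_0$. Let $t<s_0$ be a decision date, and let $w_t$ be the continuation value at the only on-path history of that date. As in Section 5.1, and using (13),
$$\gamma^i=(A-B)(1-e^{-rt})+\mathbf E_L[w_t(Z^i_t)]\le w_t(m(t))+V(t)\le w_t(m(t))+V^*-\varepsilon A .$$
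For large $N$, therefore, $w_t(m(t))>0$ at all decision dates $t<s_0$. At each such date, some plan that waits at least until $s_0$ is better than leaving, whatever the player's signals.

The profile, completed symmetrically off path, is thus an equilibrium of $\Gamma(N,\Delta_N)$. The sequence is regular, so Sections 5 and 6 give **P1**–**P5**. ■

## 8 Concluding remarks

The limit theorems require $\Delta_N\to0$. With a fixed period, the cost of waiting affects the size of exit waves, and we claim only Theorems 2.1 and 2.2.

If $m(t)=0$ for all $t>0$, then $V^*=A$, the full-information payoff. Theorem 2.3 covers this case when players start with a signal whose likelihood ratio is unbounded above. We have not treated Brownian signals without such an initial signal, for which the second half of **A3** may fail.

Two questions remain. By Section 3.3, asymmetric equilibria can do better than $V^*$ on average, and we do not know the best average they can achieve. Also, with several unprofitable states, the incentive constraint at the frontier bounds only a weighted sum of the delays in those states. We do not know whether a formula like $V^*$ survives.

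## Appendix

### A Existence

We use the theorem of Glicksberg (1952). A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Theorem 2.1 is the case $s_0=0$, $\psi=0$ of the next lemma.

**Lemma A.1** *For any opening date, any $n$ and any continuous $\psi$, there is a symmetric profile in which each player best-replies, given the fines of Section 7.1 that the profile generates.*

**Proof.** Describe a strategy of player 1 by a family $y=(y_h)$, indexed by the histories at which she is active. Here $y_h$ is the probability, given her signals, that she stays at every $g\preceq h$. Thus:

- $y_h$ is a measurable function of her signals up to $t(h)$;
- $0\le y_h\le y_g\le1$ for $g\preceq h$;
- $y_h=1$ if $t(h)<s_0$.

Conversely, any such family is implemented by leaving at the first $h$ at which a uniform device exceeds $y_h$.

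Let $\mathcal Y$ be the set of such families that are invariant under permutations of players $2,\dots,N$. It is convex. It is compact in the product of the weak\* topologies of the spaces $L^\infty(\mathbf P_L)$. The maps $y\mapsto\mathbf E_L[y_h]$ and $y\mapsto\mathbf E_H[y_h]=\mathbf E_L[Z^1_{t(h)}y_h]$ are continuous.

Suppose the others use $y'\in\mathcal Y$, suitably relabeled. Then $P'_\theta(h):=\prod_{j\ne1}p^j_\theta(h)$ is a polynomial in finitely many of the numbers $\mathbf E_\theta[y'_g]$. Player 1's payoff from $y$ is
$$\sum_he^{-rt(h)}(1-e^{-r\Delta})\big(AP'_H(h)\mathbf E_H[y_h]-BP'_L(h)\mathbf E_L[y_h]\big)-2B\sum_{h\in\mathcal H_n}\psi\big(1-\mathbf E_L[y'_h]\big)P'_L(h)\,\mathbf E_L[y_{h^-}-y_h].$$
Here $h^-$ is the predecessor of $h$, with $y_{h^-}=1$ at the initial history.

The second sum is finite. In the first, there are finitely many terms of date $t$, and their total is at most $(A+B)e^{-rt}$ in absolute value. So the payoff is jointly continuous in $(y,y')$, and affine in $y$.

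Averaging $y$ over permutations of the other players does not change the payoff. A best reply within $\mathcal Y$ is therefore a best reply among all strategies. The best-reply correspondence on $\mathcal Y$ satisfies Glicksberg's conditions, and a fixed point gives the required profile. ■

### B The frontier

**Lemma B.1** *If $m$ is everywhere positive, it is right-continuous.*

**Proof.** We omit the index $i$. Fix $s<t$ and a sequence $s_k\downarrow s$ in $(s,t)$. By independence, the essential infimum of $Z_t/Z_{s'}$ is $m(t)/m(s')$ for every $s'\le t$.

Under $\mathbf P_L$, $Z_{s_k}/Z_s$ is the conditional expectation of $Z_t/Z_s$ given the increments of $X$ on $[s,s_k]$. Since $X$ is right-continuous, these increments are determined by the independent blocks of increments on $[s_{l+1},s_l]$, $l\ge k$. Reverse martingale convergence and Kolmogorov's zero–one law give $Z_{s_k}/Z_s\to1$ almost surely.

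Hence $Z_t/Z_s=\lim_kZ_t/Z_{s_k}\ge m(t)/m(s+)$. This yields $m(t)/m(s)\ge m(t)/m(s+)$, that is, $m(s+)\ge m(s)$. The reverse inequality holds because $m$ is non-increasing. ■
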